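# Sparse count and generalized linear regression with an exactly pivotal score function

Claude

*Autonomous unpublished manuscript*

**Abstract:** The penalty level of the square-root lasso can be computed exactly, because its score has a known distribution. For Poisson regression this property has been available only as an approximation. We show that every stochastically monotone regression model has a randomized convex loss whose score is exactly Gaussian, for every design and every parameter. Any other residual law can be prescribed instead, and a suitable choice matches the oracle-tuned likelihood lasso to first order. We then characterize the models with nuisance parameters that admit such a loss. Negative binomial regression with unknown dispersion admits none built from single observations. Pairs of observations suffice, even when the law of the overdispersion is entirely unknown. The resulting estimator is an exactly calibrated linear program, and it attains the minimax rate without knowledge of the count level or the dispersion.

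**Keywords and phrases:** Poisson regression, overdispersion, ℓ₁ penalization, tuning-free, exact pivot, thinning, minimax rate.

## 1. Introduction

An ℓ₁ penalty must dominate the sup-norm of the score at the true parameter. The natural penalty level is therefore a quantile of that norm, which is usually unknown. A few convex methods avoid this difficulty because their score is pivotal. They include the square-root lasso [2], ℓ₁ penalized quantile regression [1], the rank lasso [22] and the recent location-scale method of [21]. All rely on the difference between the response and the linear predictor, which has no useful invariance for counts.

Jia, Xie and Xu [7] interpreted the square-root lasso as a weighted score, and applied this view to Poisson regression. Their score is built from Pearson residuals and is the gradient of a convex loss. Its first two moments are free of the parameter, but its law is not. Their Gaussian penalty level is justified when $\log p=o(n^{1/5})$, with constants that depend on the unknown means. They propose extending the idea to other generalized linear models, naming negative binomial and exponential regression. Sardy, van Cutsem and van de Geer [16] construct weighted score losses for exponential families, again with only asymptotic pivotality. The data-driven weights of [6] give finite-sample concentration bounds when the counts are exactly Poisson.

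Two questions remain. Can a generalized linear model be calibrated exactly? And can this be done when the dispersion is unknown, which is the purpose of the square-root lasso? We prove the following.

1. **Exact calibration.** Every stochastically monotone model has a convex loss whose score is exactly $N(0,X^TX/n^2)$. There is no condition on $n$, $p$, the design or the parameter. Under a monotone likelihood ratio the construction is optimal (Theorem 2.1).
2. **No first-order cost.** With a pilot estimate, the exactly calibrated estimator is first-order equivalent to the likelihood lasso tuned by an oracle. Its calibration stays exact if the pilot is wrong (Theorem 3.3).
3. **An obstruction.** We characterize the models that have an informative pivotal convex loss. A single negative binomial count has none, even if its dispersion is known to lie in an arbitrarily short interval (Theorem 2.3).
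4. **Arbitrary overdispersion.** A pair of counts has such a loss, simultaneously for all mixed Poisson laws (Theorem 2.4). The estimator has error of order
$$\sqrt{\Big(\frac1{\bar\mu}+\phi\Big)\frac{s\log p}{n}},$$
where $\bar\mu$ is the average mean count and $\phi$ is the overdispersion. This rate cannot be improved even when both are known (Theorem 3.4).

Several ingredients are classical. The randomized probability integral transform [15] underlies the diagnostic residuals of [4], and it was used for robust M-estimation in [19]. Our optimality proof is the Neyman–Pearson argument for confidence distributions [17]. Counts are resampled to a common sequencing depth before rank tests in [10]. Degrading two observations until they are comparable at a candidate parameter is the idea behind the censored regression estimators of [5]; see also [12]. The passage from calibration to error bounds follows [1, 20]. To our knowledge, the four results above are new for regression.

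Section 2 constructs the losses and Section 3 bounds the estimation error. Section 4 treats particular models, and Section 5 concludes. Proofs are in Appendix A.

### Notations and definitions

Write $[n]=\{1,\dots,n\}$, $t_\pm=\max(\pm t,0)$ and $\operatorname{sgn}0=0$. The design $X=(x_1,\dots,x_n)^T\ne0$ is fixed. The vector $\beta^*\in\mathbb R^p$ has support $T$ of size $s\ge1$, and $\eta_i^*=x_i^T\beta^*$. Quantile functions are left-continuous, and $\Phi$ is the standard normal distribution function. We fix $\alpha\in(0,1/3)$ and $c>1$, and put
$$L=\frac{c+1}{c-1},\qquad \Lambda=\log(2p/\alpha).$$

**Definition 1.1** (Pivotal residual)**.** Let $\mathcal P$ be a set of laws for an observation $Y$, each with a real parameter $\eta(P)$. Different laws may share the same parameter. Let $U$ be an independent random element of known law.

A *residual* is a real function $z(t)=z(Y,U,t)$ that is measurable in $(Y,U)$ and nonincreasing in $t$. Its *loss* is the convex function $\ell(t)=-\int_0^tz(u)\,du$. The residual is

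- *pivotal with law $\nu$* if $z(\eta(P))\sim\nu$ under every $P\in\mathcal P$;
- *informative* if $P(z(t)\ne z(\eta(P)))>0$ for every $P\in\mathcal P$ and $t\ne\eta(P)$.

Every finite convex loss arises from a residual, up to an additive constant.

**Definition 1.2** (Monotone family)**.** A family $(P_t)_{t\in\mathbb R}$ of mutually absolutely continuous laws on $\mathbb R$ is *monotone* if its distribution functions $F_t(y)$ are nonincreasing in $t$.

For independent $Y\sim P_a$ and $Y'\sim P_b$, we use the Mann–Whitney separation
$$w(a,b)=|\mathbb E\operatorname{sgn}(Y-Y')|.$$

## 2. ℓ₁ penalized pivotal score function method

### 2.1. The weighted score revisited

Given residuals $z_i$ with losses $\ell_i$, consider
$$\hat\beta\in\arg\min_{\beta\in\mathbb R^p}\Big\{\frac1n\sum_{i=1}^n\ell_i(x_i^T\beta)+\lambda\|\beta\|_1\Big\}.\tag{2.1}$$
The score at $\beta^*$ is $S=n^{-1}\sum_ix_iz_i(\eta_i^*)$. With $H=\|S\|_\infty$, the ideal penalty level is the
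$$\text{exact choice:}\qquad\lambda=c\times\{(1-\alpha)\text{-quantile of }H\}.\tag{2.2}$$

The Poisson likelihood corresponds to $z_i(t)=Y_i-e^t$, and the method of [7] to $z_i(t)=(Y_i-e^t)e^{-t/2}$. In both cases (2.2) depends on $\beta^*$. For independent pivotal residuals it is known, and can be evaluated by simulation.

### 2.2. Exact scores for monotone families

Let $Y_i\sim P_{\eta_i^*}$ be independent, where $(P_t)$ is a known monotone family. Choose laws $\nu_i$ with quantile functions $Q_i$. With independent uniform variables $U_i$, define
$$V_i(t)=(1-U_i)F_t(Y_i-)+U_iF_t(Y_i),\qquad z_i(t)=Q_i(V_i(t)).\tag{2.3}$$

**Theorem 2.1.** *(i) The $z_i$ in (2.3) are residuals, so (2.1) is convex. The variables $z_i(\eta_i^*)$ are independent with laws $\nu_i$. In particular, if $\nu_i=N(0,1)$ for all $i$, then*
$$S\sim N(0,X^TX/n^2),$$
*the level (2.2) is a function of the design alone, and $\mathbb P(\lambda\ge cH)=1-\alpha$.*

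*(ii) Suppose that $dP_b/dP_a$ is strictly increasing in $y$ whenever $a<b$. Let $\nu$ have mean zero, and let $z$ be the residual (2.3) with law $\nu$. Let $z'$ be any other pivotal residual with law $\nu$. Then their losses satisfy*
$$\mathbb E_\eta[\ell'(t)-\ell'(\eta)]\le\mathbb E_\eta[\ell(t)-\ell(\eta)]\qquad\text{for all }\eta,t.$$
*If the two sides are equal and finite, then $(Y,z'(u))$ and $(Y,z(u))$ have the same law for almost every $u$ between $\eta$ and $t$.*

Thus, among losses with the same noise law, (2.3) separates the truth best from every alternative at once.

**Remark 2.2.** Randomization is necessary for Poisson data. Since $P_t(Y=0)\to1$ as $t\to-\infty$, the law of a nonrandomized pivotal residual must be a point mass. Proposition 2.5 removes the randomization when an inequality for the coverage is enough.

### 2.3. Models with nuisance parameters

**Theorem 2.3.** *(i) For any model $\mathcal P$, the following are equivalent.*

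- *(a) An informative pivotal residual exists.*
- *(b) There is a bounded measurable $h(y,t)$, nonincreasing in $t$, such that $\operatorname{sgn}\mathbb E_Ph(Y,t)=\operatorname{sgn}(\eta(P)-t)$ for all $P$ and $t$.*
- *(c) For every nondegenerate law $\nu$, an informative pivotal residual with law $\nu$ exists.*

*(ii) Let $\mathcal P$ consist of the negative binomial laws with mean $e^\eta$ and variance $e^\eta+\phi e^{2\eta}$, where $\eta\in\mathbb R$ and $\phi$ ranges over a nonempty open subinterval of $(0,\infty)$. Then every pivotal residual is almost surely constant in $t$.*

So no reweighting or transformation of individual residuals makes (2.1) both informative and exactly pivotal under unknown dispersion. The loss has to couple observations.

### 2.4. Exact scores under arbitrary overdispersion

Let $n=2m$, and consider the mixed Poisson regression with independent observations
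$$Y_i\mid\xi_i\sim\operatorname{Poisson}(\xi_i\mu_i),\qquad\log\mu_i=\beta_0+x_i^T\beta^*,\qquad\xi_i\overset{\text{iid}}{\sim}G.\tag{2.4}$$
The intercept $\beta_0$ and the law $G$ on $[0,\infty)$ are unknown and unrestricted. The model contains Poisson, negative binomial and Poisson-lognormal regression, and their versions with constant zero inflation.

We compare two counts after thinning one of them, so that both would have the same law under the candidate parameter. Draw independent uniforms $U_{jl}$ and independent fair signs $\varepsilon_i$. Put
$$N_j(v)=\#\{l\le Y_j:U_{jl}\le v\},\qquad d_i=x_{2i-1}-x_{2i},\qquad W_i=1\{Y_{2i-1}+Y_{2i}>0\},$$
and define
$$z_i(t)=W_i\operatorname{sgn}\big(N_{2i-1}(e^{-t_+})-N_{2i}(e^{-t_-})+\varepsilon_i/2\big),\qquad i\in[m].\tag{2.5}$$

When $W_i=1$, this function drops from $1$ to $-1$ at a point $\tau_i\in[-\infty,\infty]$. Let $U_{j(k)}$ be the $k$th smallest of $U_{j1},\dots,U_{jY_j}$, with $U_{j(0)}=0$. Then
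$$\tau_i=\begin{cases}-\log U_{2i-1\,(Y_{2i}+(1-\varepsilon_i)/2)}&\text{if }Y_{2i-1}+\varepsilon_i/2>Y_{2i},\\[2pt] \phantom{-}\log U_{2i\,(Y_{2i-1}+(1+\varepsilon_i)/2)}&\text{otherwise.}\end{cases}$$
The estimator is therefore the linear program
$$\hat\beta\in\arg\min_{\beta\in\mathbb R^p}\Big\{\frac1m\sum_{i:W_i=1}|\tau_i-d_i^T\beta|+\lambda\|\beta\|_1\Big\},\tag{2.6}$$
where $|\tau_i-t|$ is read as $\mp t$ if $\tau_i=\pm\infty$. Here $H=\|m^{-1}\sum_id_iz_i(d_i^T\beta^*)\|_\infty$.

**Theorem 2.4.** *Assume (2.4), with any $X$, $\beta^*$, $\beta_0$ and $G$. Given $W=(W_1,\dots,W_m)$, the variables $z_i(d_i^T\beta^*)$ with $W_i=1$ are independent fair signs. Consequently $\mathbb P(\lambda\ge cH\mid W)\ge1-\alpha$ for*
$$\lambda=c\times\Big\{(1-\alpha)\text{-quantile of }\Big\|\frac1m\sum_iW_i\varepsilon_i'd_i\Big\|_\infty\text{ given }W\Big\},\tag{2.7}$$
*where the $\varepsilon_i'$ are fresh fair signs.*

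In other words, (2.4) is converted exactly into a median regression, by a rule that involves no unknown quantity.

**Proposition 2.5** (Deterministic losses)**.** *Replace each residual by its average over the auxiliary randomness, with the responses held fixed. The losses remain convex, and $\mathbb P(\lambda\ge cH)\ge1-\alpha$ for the following levels.*

*(i) For (2.3) with $\nu_i=N(0,1)$:*
$$\lambda=\frac cn\max_j\Big(\sum_ix_{ij}^2\Big)^{1/2}\Phi^{-1}\Big(1-\frac{\alpha}{2ep}\Big).$$

*(ii) For (2.5):*
$$\lambda=\frac cm\max_j\Big(2\Lambda\sum_iW_id_{ij}^2\Big)^{1/2}.$$

For standardized columns, the level in (i) is the asymptotic choice of [7] with $\alpha/e$ in place of $\alpha$. With the new loss it is valid for all $n$, $p$ and intensities.

## 3. Bounds on $\|\hat\beta-\beta^*\|$

Let $\Delta=\{\delta:\|\delta_{T^c}\|_1\le L\|\delta_T\|_1\}$. Section 2 needed no conditions on the design, but error bounds do. In Condition (II), the rows $a_1,\dots,a_m$ are either the $x_i$ (with $m=n$) or the $d_i$, and $J\subseteq[m]$.

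**Condition (I).** *$|x_{ij}|\le R$ for all $i,j$.*

**Condition (II).** *There are $\kappa>0$ and $K\ge1$ such that every $\delta\in\Delta$ with $\|\delta\|_2=1$ satisfies*
$$\frac1m\sum_{i\in J}\min\{(a_i^T\delta)^2,K^2\}\ge\kappa^2.$$

**Condition (III).** *There are $\gamma,t_0>0$ such that $w(\eta_i^*,\eta_i^*+t)\ge\gamma|t|$ for $i\in J$ and $|t|\le t_0$.*

**Remark 3.1.** If $K\ge(1+L)\sqrt s\max_i\|a_i\|_\infty$, the truncation is inactive and (II) is a restricted eigenvalue condition [3]. The theorems below then allow $s\lesssim\sqrt{n/\log p}$, the regime of [7]. If (II) holds with bounded $K$, they allow $s\lesssim n/\log p$. The set $J$ need not be known.

**Theorem 3.2** (Monotone families)**.** *Let $\hat\beta$ be given by (2.1)–(2.3) with $\nu_i=N(0,1)$, or by Proposition 2.5(i). Assume (I)–(III) with $a_i=x_i$, and $n\ge\Lambda$. Put*
$$r=\frac{C_0R}{\gamma\kappa^2}\sqrt{\frac{s\Lambda}n},\qquad C_0=10(c+1)+32(1+L).$$
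*If $Kr\le t_0$, then with probability at least $1-2\alpha$ a minimizer exists and every minimizer satisfies*
$$\|\hat\beta-\beta^*\|_2\le r,\qquad\|\hat\beta-\beta^*\|_1\le(1+L)\sqrt s\,r.$$

Giving every residual the same variance, as here and in [7], weights the observations differently from the likelihood. The freedom to choose $\nu_i$ removes this drawback.

Consider a nondegenerate canonical family $dP_t/dP_0=e^{ty-A(t)}$, $t\in\mathbb R$, such as the Poisson or binomial family. Let $\beta^\circ$ be the *oracle likelihood lasso*. It is (2.1) with residuals $Y_i-A'(t)$ and with their own exact level $\lambda^\circ$ from (2.2), which depends on $\beta^*$.

Let $\tilde\eta\in\mathbb R^n$ be a pilot estimate independent of the $(Y_i,U_i)$. In (2.3), take
$$Q_i=F_{\tilde\eta_i}^{-1}-A'(\tilde\eta_i),\tag{3.1}$$
and compute (2.2) conditionally on $\tilde\eta$. This is a parametric bootstrap from the pilot. By Theorem 2.1 it is exact whatever the pilot is.

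**Theorem 3.3** (Equivalence to the oracle)**.** *Let $n,p\to\infty$ with $s\sqrt{\log p/n}\to0$. Assume (I), $\max_i|\eta_i^*|\le B$, and $\|X\delta\|_2^2\ge n\kappa^2\|\delta\|_2^2$ on $\Delta$, with $R,B,\kappa,c,\alpha$ fixed. If $\max_i|\tilde\eta_i-\eta_i^*|\to0$ in probability, then for every $\epsilon>0$ the estimator based on (3.1) satisfies*
$$\liminf\ \mathbb P\Big(\frac1n\|X(\hat\beta-\beta^\circ)\|_2^2\le\epsilon\,\frac{s\log p}n\Big)\ge1-2\alpha.$$

Theorem 3.2, applied with $\alpha=1/p$, supplies such a pilot from $n'=o(n)$ held-out observations that satisfy (I)–(III) with fixed $R,\kappa,\gamma,t_0$, provided $s\sqrt{\log p/n'}\to0$.

We now return to model (2.4). Write $\bar\mu=n^{-1}\sum_i\mu_i$.

**Theorem 3.4** (Unknown overdispersion)**.** *Assume (I).*

*(i) Let $G$ have mean $1$ and variance $\phi\le\bar\phi$. For some $\rho\in(0,1]$, assume (II) with $a_i=d_i$ and*
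$$J=\{i:\min(\mu_{2i-1},\mu_{2i})\ge\rho\bar\mu\}.$$
*Let $\hat\beta$ be given by (2.6)–(2.7), or by Proposition 2.5(ii). There is $C=C(c,R,\kappa,\rho,\bar\phi)$ such that, if $CK^2s\Lambda\le n\min(1,\bar\mu)$, then with probability at least $1-3\alpha$ a minimizer exists and every minimizer satisfies*
$$\|\hat\beta-\beta^*\|_2+\frac{\|\hat\beta-\beta^*\|_1}{\sqrt s}\le C\sqrt{\Big(\frac1{\bar\mu}+\phi\Big)\frac{s\Lambda}n}.$$

*(ii) Let $\mu=e^{\beta_0}$ and $\phi\ge0$ be known, and let $G$ be the gamma law with mean $1$ and variance $\phi$ (a point mass if $\phi=0$). Put*
$$r_*^2=\Big(\frac1\mu+\phi\Big)\frac{s\log(p/s)}n.$$
*If $p\ge4s$ and $r_*^2\log(4n)\le1$, then for an absolute constant $c_0>0$,*
$$\inf_{\tilde\beta}\ \sup_{\|\beta\|_0\le s,\ \|X\beta\|_\infty\le1}\mathbb P_\beta\big(\|\tilde\beta-\beta\|_2\ge c_0r_*/R\big)\ge\tfrac14.$$

**Remark 3.5.** On the class in (ii) we have $\bar\mu\asymp\mu$, and $J=[m]$ for $\rho=e^{-2}$. The two bounds therefore match for fixed $\alpha$ when $\log(p/s)\asymp\log p$. One estimator covers rare events ($\bar\mu\to0$), large counts ($\bar\mu\to\infty$) and the transition from Poisson noise to overdispersion. Its error has sub-Gaussian dependence on $\alpha$, although the counts need only two moments.

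## 4. Examples

**Poisson regression.** Suppose the means on $J$ are at least $\mu\ge1$. Lemma A.2 gives (III) with $\gamma\asymp\sqrt\mu$ and $t_0=\mu^{-1/2}$, so Theorem 3.2 gives the rate $\sqrt{s\Lambda/(n\mu)}$. For small means, Theorem 3.4 gives the better bound, because empty pairs do not enter the penalty level (2.7).

**Binary regression.** For any increasing success probability $\pi(t)\in(0,1)$, we have $w(a,b)=|\pi(a)-\pi(b)|$. The loss from (2.3) is convex even for links whose negative log-likelihood is not.

**Exponential regression.** For mean $e^t$, we have $w(a,b)=\tanh(|a-b|/2)$. Hence (III) holds with $\gamma=0.46$ and $t_0=1$ at every $\beta^*$.

**Unknown base measure.** Let $Y_i$ have density proportional to $e^{(\beta_0+x_i^T\beta^*)y}$ with respect to an unknown measure. Condition on the unordered pair $\{Y_{2i-1},Y_{2i}\}$, as in [11]. If the two values differ, the event $Y_{2i-1}>Y_{2i}$ has log-odds $|Y_{2i-1}-Y_{2i}|\,d_i^T\beta^*$. This is a known monotone family in $d_i^T\beta^*$, so (2.3) applies. Give each tied pair an independent constant $N(0,1)$ residual. The score is then exactly Gaussian, whatever the intercept and the base measure.

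## 5. Conclusion

Exact calibration of a convex sparse estimator is possible in every monotone model, and in canonical families it need not cost anything to first order. Unknown negative binomial dispersion rules out losses built from single observations. Thinning within pairs restores exact calibration for all mixed Poisson models and attains the minimax rate.

Theorem 3.4 is optimal in rate only, since using signs and disjoint pairs costs a constant factor. Whether an exactly pivotal convex loss can be fully efficient when $G$ is unknown remains open. The results are theoretical, and no simulations are reported.

## Appendix A: Proofs

*Proof of Theorem 2.1.* Drop the index $i$. By [15, Proposition 2.1], under $P_t$,
$$V(t)\text{ is uniform on }(0,1)\quad\text{and}\quad Y=F_t^{-1}(V(t))\text{ almost surely.}\tag{A.1}$$

(i) The function $V$ is nonincreasing. By mutual absolute continuity, almost surely $V(t)\in(0,1)$ for all integers $t$, and hence for all real $t$. So $z=Q\circ V$ is finite and nonincreasing. By (A.1), $z(\eta^*)\sim\nu$. In the Gaussian case $H$ has a continuous law, because $X\ne0$.

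(ii) Fix $u<\eta$ and $v\in\mathbb R$. The events $\{z(u)>v\}$ and $\{z'(u)>v\}$ are randomized tests of $P_u$ against $P_\eta$, both of size $\nu(v,\infty)$. The first equals $\{V(u)>\nu(-\infty,v]\}$. By (A.1), it rejects when $Y$ is above a threshold and accepts when $Y$ is below it. The Neyman–Pearson lemma [9, Theorem 3.2.1] gives
$$\mathbb P_\eta(z'(u)>v)\le\mathbb P_\eta(z(u)>v).\tag{A.2}$$
Hence $\mathbb E_\eta z'(u)\le\mathbb E_\eta z(u)$. These means are well defined, since $z(u)\ge z(\eta)$ and $z'(u)\ge z'(\eta)$. Integrating over $u\in(t,\eta)$ proves the inequality for $t<\eta$.

If the integrals are equal and finite, then for almost every $u$ equality holds in (A.2) for all $v$. By the necessity part of the lemma, the two tests have the same rejection probability given $Y$ away from the threshold. Their equal sizes force agreement at the threshold too. So $z(u)$ and $z'(u)$ have the same conditional law given $Y$.

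For $t>\eta$, use the complementary tests. □

*Proof of Theorem 2.3.* (i) Clearly (c) implies (a). Given (a), put
$$h(y,t)=\mathbb E\arctan z(y,U,t)-\int\arctan\,d\nu.\tag{A.3}$$
This function is bounded and nonincreasing in $t$. Pivotality gives $\mathbb E_Ph(Y,\eta(P))=0$, and informativeness gives the strict signs in (b).

Given (b), rescale so that $|h|\le1$. With independent uniforms $U_1,U_2$ and the quantile function $Q$ of $\nu$, put
$$I(t)=1\{2U_1\le1+h(Y,t)\},\qquad z(t)=Q\big((I(t)+U_2)/2\big).$$
Then $z$ is nonincreasing. Since $I(\eta(P))$ is a fair coin, $z(\eta(P))\sim\nu$. For $t\ne\eta(P)$, we have $I(t)\ne I(\eta(P))$ with positive probability. Independently, $Q((1+U_2)/2)>Q(U_2/2)$ with positive probability, because $\nu$ is nondegenerate. This proves (c).

(ii) Let $z$ be pivotal and define $h$ by (A.3). Fix $t$ with $\mu=e^t<1/2$, and write $k=1/\phi$. After division by $(k/(k+\mu))^k$, the identity $\mathbb Eh(Y,t)=0$ becomes
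$$\Psi(k):=\sum_{y\ge0}h(y,t)\frac{k(k+1)\cdots(k+y-1)}{y!}\Big(\frac\mu{k+\mu}\Big)^y=0$$
for $k$ in an interval.

For $k$ in a bounded subset of $\mathbb C$, the middle factor grows at most polynomially in $y$. Thus $\Psi$ is holomorphic on the connected set $\{k\in\mathbb C:|k+\mu|>\mu\}$, and it vanishes there. Since $\mu<1/2$, this set contains every negative integer. At $k=-N$ we obtain
$$\sum_{y=0}^Nh(y,t)\binom Ny\Big(\frac\mu{N-\mu}\Big)^y=0,\qquad N=1,2,\dots$$
That is, $h(\cdot,t)$ has mean zero under every Binomial$(N,\mu/N)$ law.

This triangular system determines $h(\cdot,t)$ from $h(0,t)$, and $y\mapsto1-y/\mu$ solves it. Hence $h(y,t)=h(0,t)(1-y/\mu)$. Boundedness forces $h(\cdot,t)=0$.

For $t\ge-\log2$, monotonicity now gives $h(\cdot,t)\le0$. This function has mean zero under a law that charges every count, so it also vanishes. Thus for $t<t'$ the nonnegative variable $\arctan z(t)-\arctan z(t')$ has mean zero. Letting $t\to-\infty$ and $t'\to\infty$ along the integers completes the proof. □

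*Proof of Theorem 2.4.* Let $P_a$ be the law of a Poisson$(e^a\xi)$ count with $\xi\sim G$. Conditioning on $\xi$ shows that thinning with retention probability $e^{-u}$ turns $P_a$ into $P_{a-u}$. The two thinned counts in (2.5) are therefore independent, with laws $P_a$ and $P_b$, where
$$a=\log\mu_{2i-1}-t_+,\qquad b=\log\mu_{2i}-t_-,\qquad a-b=d_i^T\beta^*-t.\tag{A.4}$$

At $t=d_i^T\beta^*$ these laws coincide, so the sign in (2.5) is fair. On $\{W_i=0\}$ that sign equals $\varepsilon_i$, so it is fair given $W_i=0$. It must then be fair given $W_i=1$. Different pairs are independent. □

*Proof of Proposition 2.5.* Averaging preserves monotonicity in $t$. In case (i) the average is finite almost surely at each integer $t$, by (A.1) and absolute continuity, and hence at all $t$.

(i) Normalize a nonzero column of $X$ to unit length. The corresponding combination of averaged residuals is $M=\mathbb E[Z\mid Y_1,\dots,Y_n]$, where $Z\sim N(0,1)$. We use the tail comparison of [14], whose proof is short here.

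Write $\bar\Phi=1-\Phi$, fix $x$, and put $\theta=\Phi'(x)/\bar\Phi(x)$. Log-concavity gives $\bar\Phi(y)\le\bar\Phi(x)e^{-\theta(y-x)}$ for all $y$. With $v=x-1/\theta$, the inequalities of Markov and Jensen give
$$\mathbb P(M\ge x)\le\theta\,\mathbb E(Z-v)_+=\theta\int_v^\infty\bar\Phi(y)\,dy\le e\,\bar\Phi(x).$$
Take a union bound over the columns and both signs.

(ii) Given $W$, the averaged residuals at the truth are independent, centered and bounded by $W_i$ in absolute value. Apply Hoeffding's inequality and a union bound. □

The next lemma serves for both Theorem 3.2 and Theorem 3.4. We use symmetrization together with the contraction inequality [8, Theorem 4.12]. The latter states that for fair signs $\sigma_i$, 1-Lipschitz functions $\varphi_i$ with $\varphi_i(0)=0$, a bounded set $D\subset\mathbb R^m$ and a convex increasing function $\psi$,
$$\mathbb E\,\psi\Big(\tfrac12\sup_{v\in D}\Big|\sum_i\sigma_i\varphi_i(v_i)\Big|\Big)\le\mathbb E\,\psi\Big(\sup_{v\in D}\Big|\sum_i\sigma_iv_i\Big|\Big).$$

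**Lemma A.1.** *Let $a_1,\dots,a_m$ satisfy (II) and $\|a_i\|_\infty\le R$, and put $t_i=a_i^T\beta^*$. Let $(z_i,W_i)$ be independent, where $z_i$ is a residual, $W_i\in\{0,1\}$, and $z_i\equiv0$ when $W_i=0$. Suppose that $mq\ge\max(\sum_i\mathbb EW_i,\Lambda)$ and*
$$\mathbb E\min\{|z_i(t_i+t)-z_i(t_i)|,1\}\ge\gamma|t|/2\qquad(i\in J,\ |t|\le t_0).\tag{A.5}$$
*Put $r=C_0R\sqrt{qs\Lambda/m}/(\gamma\kappa^2)$ and assume $Kr\le t_0$. Then the following hold on an event of probability at least $1-\alpha$. Some $W_ia_i$ is nonzero. For every $\lambda>0$ with*
$$cH\le\lambda\le cR\sqrt{6q\Lambda/m},$$
*problem (2.1) with rows $a_i$ has a minimizer, and every minimizer satisfies $\|\hat\beta-\beta^*\|_2\le r$ and $\|\hat\beta-\beta^*\|_1\le r_1:=(1+L)\sqrt s\,r$.*

*Proof.* Let $[\cdot]_1$ denote truncation to $[-1,1]$, and put
$$b_i(t)=\int_0^t[z_i(t_i)-z_i(t_i+u)]_1\,du.$$
The function $b_i$ is 1-Lipschitz and vanishes when $W_i=0$. Monotonicity of $z_i$ gives
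$$0\le b_i(t)\le\ell_i(t_i+t)-\ell_i(t_i)+z_i(t_i)t.$$
Let $\Gamma(\delta)$ be the objective at $\beta^*+\delta$ minus its value at $\beta^*$. If $\lambda\ge cH$, then
$$\Gamma(\delta)\ge\frac1m\sum_ib_i(a_i^T\delta)+\lambda\Big(1-\frac1c\Big)\|\delta_{T^c}\|_1-\lambda\Big(1+\frac1c\Big)\|\delta_T\|_1.\tag{A.6}$$
Also $\Gamma(\delta)\ge\lambda(1-1/c)\|\delta\|_1-2\lambda\|\beta^*\|_1$. So for $\lambda>0$ minimizers of $\Gamma$ exist, and by (A.6) they lie in $\Delta$.

Put
$$Z=\sup_{\|\delta\|_1\le r_1}\Big|\sum_i\{b_i(a_i^T\delta)-\mathbb Eb_i(a_i^T\delta)\}\Big|.$$
Choose $u$ so that $v:=4ur_1R=\sqrt{\Lambda/(mq)}\le1$. Since $b_i(a_i^T\delta)=b_i(W_ia_i^T\delta)$, symmetrization and contraction give
$$\mathbb Ee^{uZ}\le\mathbb E\exp\Big(4ur_1\Big\|\sum_i\sigma_iW_ia_i\Big\|_\infty\Big)\le2p\,e^{mq(\cosh v-1)}\le2p\,e^\Lambda.$$
Hence $Z\le2\Lambda/u=8r_1R\sqrt{mq\Lambda}$ with probability at least $1-\alpha$. We work on this event.

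Let $\delta\in\Delta$ with $\|\delta\|_2=r$, so that $\|\delta\|_1\le r_1$. By (A.5), $\mathbb Eb_i(t)\ge(\gamma/4)\min(t^2,t_0^2)$ for $i\in J$. Condition (II) and $Kr\le t_0$ then give
$$\frac1m\sum_ib_i(a_i^T\delta)\ge\frac{\gamma\kappa^2r^2}4-\frac Zm\ge\frac52(c+1)Rr\sqrt{\frac{qs\Lambda}m}.$$
In particular, some $W_ia_i$ is nonzero. Since $5/2>\sqrt6$, the right side exceeds $\lambda(1+1/c)\sqrt s\,r$, and (A.6) gives $\Gamma(\delta)>0$. As $\Gamma$ is convex and $\Gamma(0)=0$, no minimizer in the cone $\Delta$ has Euclidean norm $r$ or more. The ℓ₁ bound follows from membership in $\Delta$. □

*Proof of Theorem 3.2.* For independent $Y\sim P_\eta$ and $Y'\sim P_t$,
$$\mathbb E_\eta V(t)=\tfrac12+\tfrac12\mathbb E\operatorname{sgn}(Y-Y').$$
By monotonicity, $\mathbb E_\eta|V(t)-V(\eta)|=w(\eta,t)/2$. Since $(\Phi^{-1})'\ge1$,
$$\min\{|z(t)-z(\eta)|,1\}\ge|V(t)-V(\eta)|.$$
The same inequality holds with $z$ and $V$ replaced by their averages over $U$, because the differences have constant sign. So (III) implies (A.5) for both versions of the loss.

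By the Gaussian tail bound, both penalty levels lie in $(0,cR\sqrt{6\Lambda/n}]$. Both satisfy $\lambda\ge cH$ with probability at least $1-\alpha$. Apply Lemma A.1 with $W_i=q=1$. □

*Proof of Theorem 3.3.* Write $\omega_n=\sqrt{\log p/n}$ and $\|\cdot\|_n=n^{-1/2}\|\cdot\|_2$. After conditioning on the pilot, we may take it to be deterministic with $\max_i|\tilde\eta_i-\eta_i^*|\to0$. Let $M$ be a constant chosen below, and put
$$\mathcal B=\{\delta:\|\delta\|_1\le Ms\omega_n\},\qquad u_n=RMs\omega_n\to0.$$
On $\mathcal B$ we have $|x_i^T\delta|\le u_n$.

*Step 1: the residuals are close.* Let $\zeta_t=F_t^{-1}-A'(t)$. The map $t\mapsto\zeta_t$ is continuous into $L^4(0,1)$. Indeed, the quantile functions converge almost everywhere, and are locally dominated because they are monotone in $t$.

By (A.1), the difference of the two residuals is
$$e_i(t):=z_i(t)-(Y_i-A'(t))=(\zeta_{\tilde\eta_i}-\zeta_t)(V_i(t)).$$
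Thus $\mathbb E_te_i(t)=0$ and $\mathbb E_te_i(t)^4=o(1)$, uniformly over $i$ and $|t-\eta_i^*|\le u_n$. In the same range,
$$\chi^2(P_{\eta_i^*},P_t)=e^{A(2\eta_i^*-t)-2A(\eta_i^*)+A(t)}-1=O((t-\eta_i^*)^2).$$
By Cauchy–Schwarz, under the true law,
$$|\mathbb Ee_i(t)|\le o(1)\,|t-\eta_i^*|,\qquad\mathbb Ee_i(t)^2=o(1).\tag{A.7}$$
Both residuals are monotone, so
$$E_i:=\sup_{|t-\eta_i^*|\le u_n}|e_i(t)|\le|e_i(\eta_i^*-u_n)|+|e_i(\eta_i^*+u_n)|+O(u_n).$$
Therefore $\max_i\mathbb EE_i^2=o(1)$.

*Step 2: the penalty levels are close.* For fair signs $\sigma_i$ independent of random variables $v_i$, the sub-Gaussian maximal inequality gives
$$\mathbb E\Big\|\frac1n\sum_i\sigma_iv_ix_i\Big\|_\infty\le R\sqrt{2\log(2p)\max_i\mathbb Ev_i^2/n}.\tag{A.8}$$
Let $H^\circ$ be the sup-norm of the likelihood score. Symmetrization and (A.8) give $\mathbb EH^\circ=O(\omega_n)$ and $\mathbb E|H-H^\circ|=o(\omega_n)$.

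By the Efron–Stein inequality, $H$ and $H^\circ$ have variance $O(1/n)$. Their $(1-\alpha)$-quantiles are therefore within $O(n^{-1/2})=o(\omega_n)$ of their means. Hence $\lambda^\circ=O(\omega_n)$ and $\lambda-\lambda^\circ=o(\omega_n)$. Both levels are eventually positive, by the central limit theorem applied to one column in $T$.

*Step 3: the objectives are close.* Let $\Gamma$ and $\Gamma^\circ$ be the two objectives at $\beta^*+\delta$, each centered at $\delta=0$. The difference of the $i$th losses is $E_i$-Lipschitz on the relevant interval. By symmetrization, contraction and (A.8), the centered average of these differences has expected supremum $o(s\omega_n^2)$ over $\mathcal B$. Its mean is controlled by (A.7). Together with Step 2, this gives
$$|\Gamma(\delta)-\Gamma^\circ(\delta)|\le o(1)\|X\delta\|_n^2+o_P(s\omega_n^2)\quad\text{uniformly on }\mathcal B.\tag{A.9}$$

*Step 4: the minimizers are close.* With probability at least $1-2\alpha$, both $\lambda\ge cH$ and $\lambda^\circ\ge cH^\circ$. As in Lemma A.1, the minimizers $\hat\delta$ and $\delta^\circ$ then exist and lie in $\Delta$.

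Let $2a=\min_{|t|\le B+1}A''(t)>0$. On $\Delta\cap\mathcal B$,
$$\Gamma^\circ(\delta)\ge a\|X\delta\|_n^2-2\lambda^\circ\sqrt s\,\|X\delta\|_n/\kappa.$$
By (A.9), outside an event of probability $o(1)$, both objectives are positive on $\Delta\cap\mathcal B$ whenever $\|X\delta\|_n>C'\sqrt s\,\omega_n$. The constant $C'$ does not depend on $M$.

On $\Delta$ we have $\|\delta\|_1\le(1+L)\sqrt s\,\|X\delta\|_n/\kappa$. Choose $M>(1+L)C'/\kappa$. Then both objectives are positive at every point of $\Delta$ on the boundary of $\mathcal B$. By convexity, both minimizers lie in $\mathcal B$ and satisfy $\|X\delta\|_n\le C'\sqrt s\,\omega_n$.

Finally, strong convexity of $\Gamma^\circ$ in $X\delta$ on $\mathcal B$, together with (A.9), gives
$$a\|X(\hat\delta-\delta^\circ)\|_n^2\le\Gamma^\circ(\hat\delta)-\Gamma^\circ(\delta^\circ)\le\Gamma(\hat\delta)-\Gamma(\delta^\circ)+o_P(s\omega_n^2)\le o_P(s\omega_n^2).\qquad\square$$

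**Lemma A.2.** *Let $P_a$ be the law of a Poisson$(e^a\xi)$ count, where $\xi\ge0$ has mean $1$ and variance $\phi\le\bar\phi$. Put $g(\mu)=\mu/(1+\sqrt{\mu+\phi\mu^2})$. There is $c_1=c_1(\bar\phi)>0$ such that*
$$w(a,a+t)\ge c_1\min\{1,t\,g(e^a)\}\qquad(a\in\mathbb R,\ t\ge0).$$

*Proof.* Let $(\xi,Y)$ and $(\xi',Y')$ be independent copies with $Y\sim P_a$. Put
$$\mu=e^a,\qquad\sigma^2=\operatorname{Var}Y=\mu+\phi\mu^2,\qquad\pi_0=\frac1{1+4\bar\phi},\qquad k_0=\sqrt{2/\pi_0}.$$
Call a copy *good* if $\xi\ge1/2$ and $|Y-\mu|\le k_0\sigma$. By the inequalities of Cantelli and Chebyshev, a copy is good with probability at least $\pi_0/2$.

Good counts lie among at most $M=1+2k_0\sigma$ consecutive integers. For an integer $k\ge1$, split these into at most $2\max(1,M/k)$ blocks of at most $k$ consecutive integers. Cauchy–Schwarz over the blocks and symmetry of the two copies give
$$\mathbb P(\text{both good},\ 0\le Y'-Y\le k)\ge\frac{\pi_0^2}{16}\min(1,k/M).\tag{A.10}$$

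Given the two copies, let $D$ be Poisson with mean $(e^t-1)\mu\xi$. Then $Y+D\sim P_{a+t}$, so
$$w(a,a+t)=\mathbb E[\operatorname{sgn}(Y+D-Y')-\operatorname{sgn}(Y-Y')].$$
The integrand is nonnegative. It is at least $1$ when $D\ge1$ and $0\le Y'-Y\le D$.

On $\{\xi\ge1/2\}$ we can arrange that $D\ge D_0$, where $D_0\sim\operatorname{Poisson}(t\mu/2)$ is independent of both copies. By (A.10),
$$w(a,a+t)\ge\frac{\pi_0^2}{16}\,\mathbb E\min(1,D_0/M).$$
Moreover,
$$\mathbb E\min(1,D_0/M)\ge1-\mathbb Ee^{-D_0/M}\ge1-e^{-t\mu/(4M)}\ge\tfrac12\min\{1,t\mu/(4M)\}.$$
Since $M\le2k_0(1+\sigma)$, the claim follows. □

*Proof of Theorem 3.4.* (i) We apply Lemma A.1 to the rows $d_i$, with $2R$ in place of $R$. Put
$$\bar q=\min(1,\bar\mu),\qquad q=\min(1,2\bar\mu).$$
Since $\mathbb EW_i\le\min(1,\mu_{2i-1}+\mu_{2i})$, we have $\sum_i\mathbb EW_i\le mq$. The sample size condition gives $mq\ge\Lambda$.

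Let $i\in J$, $t_i=d_i^T\beta^*$ and $|t|\le1$. By (A.4), the thinned counts at $t_i+t$ have laws $P_a$ and $P_b$ with $|a-b|=|t|$. One of the two counts is not thinned, so $\min(e^a,e^b)\ge\rho\bar\mu/e$.

The increment $z_i(t_i+t)-z_i(t_i)$ has constant sign and modulus at most $2$. Its mean has modulus $w(a,b)$. The same holds for the averaged residuals. In both cases the left side of (A.5) is at least $w(a,b)/2$.

The function $g$ is increasing, and $g(\theta\mu)\ge\theta g(\mu)$ for $\theta\le1$. Lemma A.2 therefore gives (A.5) with
$$\gamma=c_1\rho\,g(\bar\mu)/e,\qquad t_0=\min\{1,1/g(\bar\mu)\}.$$

Next,
$$\frac1{g(\bar\mu)}=\frac1{\bar\mu}+\sqrt{\frac1{\bar\mu}+\phi}\le2\sqrt{\frac{1/\bar\mu+\phi}{\bar q}}\le\frac{2\sqrt{1+\bar\phi}}{\bar q}.$$
Since $q\le2\bar q$, the radius in Lemma A.1 satisfies
$$r\le C'\sqrt{(1/\bar\mu+\phi)s\Lambda/n},\qquad r/t_0\le C'\sqrt{s\Lambda/(n\bar q)}.$$
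So $Kr\le t_0$ once $C$ is large enough.

It remains to check the penalty level. By Chernoff's bound, $\sum_iW_i\le3mq$ except with probability $e^{-mq}\le\alpha$. On that event, Hoeffding's inequality shows that both levels are at most $c(2R)\sqrt{6q\Lambda/m}$. Both are positive as soon as some $W_id_i\ne0$, because a nontrivial weighted sum of fair signs vanishes with probability at most $1/2$. Finally, $\lambda\ge cH$ with probability at least $1-\alpha$, by Theorem 2.4 or Proposition 2.5. A union bound completes the proof.

(ii) By [13, Lemma 4.10], there are $M\ge2$ subsets of $[p]$ of size $s$, with pairwise symmetric differences of size at least $s/2$, such that $\log M\ge0.2\,s\log(p/s)$.

On each subset, place entries $\pm c_2r_*/(R\sqrt s)$, where $c_2\le1/2$ is a small absolute constant. For random signs, the inequalities of Markov and Hoeffding show that, with positive probability,
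$$\|X\beta\|_2^2\le3nc_2^2r_*^2,\qquad\|X\beta\|_\infty\le c_2r_*\sqrt{2\log(4n)}\le1.$$
Fix such signs for each subset. Together with $0$, the resulting vectors are separated by $c_2r_*/(\sqrt2R)$ in Euclidean norm.

At fixed $\phi$, the counts form a natural exponential family with variance function $v+\phi v^2$. For $|t|\le1$, the Kullback–Leibler divergence of the law with mean $\mu e^t$ from the law with mean $\mu$ is
$$\int_\mu^{\mu e^t}\frac{\mu e^t-v}{v+\phi v^2}\,dv\le\frac{C''t^2}{1/\mu+\phi},$$
with $C''$ absolute. Hence
$$\mathrm{KL}(\mathbb P_\beta,\mathbb P_0)\le3C''c_2^2\,s\log(p/s)\le\tfrac1{16}\log M$$
when $c_2$ is small enough. Under this bound, Fano's inequality in the form [18, Theorem 2.5] shows that every estimator errs by at least half the separation, with probability at least $1/4$, at one of these parameters. □
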